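# Online Hierarchical Clustering with Experts: The Optimal Factor in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of clusters in a data stream is rarely known in advance. We study an online learner whose experts propose different numbers of centers, and which must merge their proposals into one hierarchical clustering before each point arrives. The loss of a point at level $k$ is the $p$-th power of its distance to the center of its level-$k$ cluster.

For bounded metric spaces we give an efficient randomized algorithm. With high probability it comes within a factor $(1+\varepsilon)\rho_p$ of every expert, at that expert's level and on every time window, up to a logarithmic additive term. The constant $\rho_p$ is explicit: it is $3.591\ldots$ for $k$-median and $14.47\ldots$ for metric $k$-means. For every $p\ge1$, we prove that no smaller constant is possible over general metric spaces, even with unlimited computation and a constant factor more clusters. The same arguments show that $\rho_p$ is exactly the randomized price of hierarchy in batch clustering. For Euclidean $k$-means in unrestricted dimension, we place the optimal online and randomized batch factors between $3.591$ and $6.48$.

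## 1 Introduction

A stream of documents or measurements usually has structure at several resolutions. A user who does not know the right number of clusters can run several clustering algorithms side by side, each with its own $k$. Their outputs need not be consistent, since two points may be grouped by a fine clustering and separated by a coarse one. A *hierarchical clustering* gives one consistent answer for every $k$.

Choromanska and Monteleoni [11] introduced the idea of treating clustering algorithms as *experts* for an online learner. Their learner receives from each expert only the center closest to the current point, and they proposed aggregating all of the experts' centers as future work. We take up this problem when the experts disagree about $k$, and we require the learner to commit before it sees the point.

If all experts use the same $k$, following a randomly chosen expert gives sublinear regret [20]. With different values of $k$, the learner must follow many incompatible experts at once. We determine how much this costs.

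### 1.1 The hierarchical clustering objective

Let $(\mathcal X,d)$ be a metric space and fix $p\ge1$. The cost of a set of centers $C\subseteq\mathcal X$ on a finite multiset $S$ is

$$\Phi_S(C)=\sum_{x\in S}d(x,C)^p .$$

Let $OPT_k(S)$ be the optimal cost with at most $k$ centers. The case $p=1$ is $k$-median, and $p=2$ is metric $k$-means. Euclidean $k$-means is the case $p=2$, $\mathcal X\subseteq\mathbb R^D$.

**Definition 1.** A **hierarchy** is a sequence of partitions of $\mathcal X$, called levels, together with a center in $\mathcal X$ for each cell of each level. Level $k$ has at most $k$ cells, and level $k+1$ refines level $k$. We write $h_k(x)$ for the center of the level-$k$ cell containing $x$. The cost of level $k$ on $S$ is $\mathrm{cost}_k=\sum_{x\in S}d(x,h_k(x))^p$.

**Definition 2.** The **randomized price of hierarchy** is the infimum of the numbers $\rho$ such that every data set $S$ has a distribution over hierarchies with $\mathbb E\,\mathrm{cost}_k\le\rho\,OPT_k(S)$ for all $k$.

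Our results involve two constants:

$$\rho_p=\min_{\beta>1}\left(\frac{\beta+1}{\beta-1}\right)^{p}\frac{\beta^p-1}{p\ln\beta},\qquad \rho_E=\min_{\beta>1}\frac{(\beta+1)^2}{2\ln\beta}<6.48. \tag{1}$$

The following bounds hold both for the best factor of a randomized online learner against its experts and for the randomized price of hierarchy.

| Objective | Lower bound | Upper bound |
|---|---|---|
| Metric $k$-median | $\rho_1=3.591\ldots$ | $\rho_1$ |
| Metric $k$-means | $\rho_2=14.47\ldots$ | $\rho_2$ |
| Metric, any $p\ge1$ | $\rho_p$ | $\rho_p$ |
| Euclidean $k$-means, unrestricted dimension | $\rho_1$ | $\rho_E$ |

The usual way to build a hierarchy is to select solutions whose costs on the data grow geometrically, and then to nest them. An online learner does not know the costs on the next point. We select experts by their *cumulative weight*, and link their centers without looking at any data. The resulting guarantee holds at every point of the space, which is what a multiplicative weight update needs.

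### 1.2 Related work

Dasgupta [16] proposed evaluating an online clustering on each point before the algorithm sees that point. Work in this and closely related models includes [6, 14, 19, 23, 26], all for a given $k$. For the $k$-center objective, the doubling algorithm [10] maintains a constant approximation on a stream, and cover trees [5] do so for all $k$ at once.

In the batch setting, Dasgupta and Long [17] gave constant-factor hierarchies for $k$-center, and Plaxton [29] did so for $k$-median. Given optimal solutions for each $k$, the best $k$-median factors we know of are $10.03$ with randomization [28] and $16$ without [15]. Those constructions also nest the centers, which Definition 1 does not require. For Euclidean $k$-means, Großwendt [24] proved a deterministic factor of $32$.

Arutyunova and Röglin [3] showed that the deterministic price of hierarchy is exactly $4$ for $k$-center and $3+2\sqrt2$ for $k$-diameter. To our knowledge, no exact value was known for a sum objective, with or without randomization. Their second constant is the limit of $\rho_p^{1/p}$ as $p\to\infty$.

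Several of our tools are borrowed. Randomly shifted geometric scales are standard in this area [10, 12, 28]. The constant $\rho_1$ arises in the minimum latency problem [22], and the optimality of geometric sequences is a theme of search games [1]. Assigning a point to the leaf of least weighted distortion is the usual rule in multiresolution quantization [18]. Our weight update follows Blackwell's approachability principle [7], in the multiplicative form of [8, 9], with a share step as in [27]. Our Euclidean linking rule was suggested by Gao's bound for products of projections [21].

## 2 Online hierarchical approximation

There are $n$ experts, with budgets $k_1\le\dots\le k_n=K$. Round $t$ has three steps.

1. Each expert $i$ announces a nonempty set $C_t^i\subseteq\mathcal X$ of at most $k_i$ centers.
2. The learner outputs a hierarchy, with center maps $h_{t,k}$.
3. The point $x_t$ is revealed.

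The point and the experts' centers may depend on each other and on the entire past, but not on the learner's random draws in round $t$. Thus the experts may be the sliding-window algorithms of [11], or algorithms that never see $x_t$.

The losses on a window $[s,t]$ are

$$L_{[s,t]}(\mathtt{alg},k)=\sum_{u=s}^t d(x_u,h_{u,k}(x_u))^p,\qquad L_{[s,t]}(i)=\sum_{u=s}^t d(x_u,C_u^i)^p .$$

We want to bound $L_{[s,t]}(\mathtt{alg},k_i)$ by a constant times $L_{[s,t]}(i)$, plus a small additive term, for all $i$ simultaneously. To compare an expert with several levels, we list it with several budgets.

Randomization is necessary. Take a space of $k+1$ points at mutual distance one, and let each of $k+1$ experts omit a different point. A deterministic learner can be made to lose one at level $k$ in each of $T$ rounds, while some expert loses at most $T/(k+1)$.

## 3 Online hierarchical clustering with experts

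The algorithm has two variants. In the *metric variant*, $\rho=\rho_p$. In the *Euclidean variant*, $p=2$, $\mathcal X\subseteq\mathbb R^D$ and $\rho=\rho_E$. In each case $\beta$ is the corresponding minimizer in (1).

### 3.1 Preliminaries

Fix center sets $C^1,\dots,C^n$ and positive weights $w(1),\dots,w(n)$. Put $\Omega_i=w(1)+\dots+w(i)$, with $\Omega_0=0$. Draw $U$ uniformly from $[0,1)$, and define thresholds

$$\tau_j=\Omega_1\,\beta^{p(j-1-U)},\qquad j\in\mathbb Z .$$

Let $J\ge1$ be the largest index with $\tau_J\le\Omega_n$.

**Definition 3.** For $1\le j\le J$, let $\iota(j)$ be the expert with $\Omega_{\iota(j)-1}<\tau_j\le\Omega_{\iota(j)}$. **Layer** $j$, denoted $A_j$, is a copy of $C^{\iota(j)}$. Its elements are called nodes. Each level $k\ge k_1$ is served by the layer

$$\sigma(k)=\max\{j: k_{\iota(j)}\le k\}.$$

The weight served by layer $j$ is $W_j=\sum_{i:\sigma(k_i)=j}w(i)$. We put $V_j=W_1+\dots+W_j$ and $V_0=0$.

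Since $\iota(1)=1$, the map $\sigma$ is well defined.

**Lemma 1.** *We have $V_j\le\tau_{j+1}$ for $0\le j\le J$. For any $f:\{1,\dots,n\}\to[0,\infty)$,*

$$\mathbb E\sum_{j=1}^J\tau_j f(\iota(j))\le\frac1{p\ln\beta}\sum_{i=1}^n w(i)f(i).$$

*Proof.* If $\Omega_i\ge\tau_{j+1}$, then $j+1\le J$ and $\iota(j+1)\le i$, so $\sigma(k_i)>j$. Hence only experts with $\Omega_i<\tau_{j+1}$ contribute to $V_j$, and their total weight is less than $\tau_{j+1}$.

Each $\ln\tau_j$ is uniform on an interval of length $p\ln\beta$, and these intervals tile the line. Therefore

$$\mathbb E\sum_{j\in\mathbb Z}\tau_j\,\mathbf 1[\Omega_{i-1}<\tau_j\le\Omega_i]=\int_{\Omega_{i-1}}^{\Omega_i}\tau\,\frac{d\tau}{\tau\,p\ln\beta}=\frac{w(i)}{p\ln\beta}.$$

Multiply by $f(i)$ and sum over $i$. □

### 3.2 Algorithms

The procedure `Build` draws the layers, and then gives each node of layer $j\ge2$ a parent in layer $j-1$.

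**Metric linking.** Set $G_1(c)=0$ for $c\in A_1$. For $j\ge2$ and $c\in A_j$, set

$$G_j(c)=\min_{c'\in A_{j-1}}\big[G_{j-1}(c')+\tau_{j-1}\,d(c',c)^p\big].$$

The parent of $c$ is a minimizing $c'$. This is a shortest-path computation through the layers.

**Euclidean linking.** Put $\kappa=1/\beta$. For a finitely supported distribution $\mu$ with mean $\bar\mu$, define

$$\Psi(x,\mu)=\mathbb E_{Z\sim\mu}\|x-Z\|^2+\kappa\|x-\bar\mu\|^2 .$$

This is convex in $\mu$. Each node $c\in A_j$ receives a distribution $\mu_{j,c}$, beginning with the point mass $\mu_{1,c}=\delta_c$.

For $j\ge2$, choose a probability vector $\lambda$ on $A_{j-1}$ whose mixture $\nu_{j,c}=\sum_{c'}\lambda(c')\mu_{j-1,c'}$ minimizes $\Psi(c,\cdot)$. Draw the parent of $c$ from $\lambda$, independently of the other nodes. Then set

$$\mu_{j,c}=\frac{V_{j-1}\,\nu_{j,c}+W_j\,\delta_c}{V_j},$$

or $\mu_{j,c}=\delta_c$ if $V_j=0$. These distributions depend on the layers, but not on the parents drawn.

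**The hierarchy.** Call the nodes of $A_J$ leaves, and write $c^{(j)}$ for the ancestor of $c$ in layer $j$. Assign each $x\in\mathcal X$ to a leaf minimizing $\sum_jW_j\,d(x,c^{(j)})^p$, breaking ties in a fixed order.

Level $k\ge k_1$ groups the points by the ancestor of their leaf in layer $\sigma(k)$, and uses that ancestor as the center. Levels below $k_1$ have one cell, centered at any point of $C^1$. The map $\sigma$ is nondecreasing and $|A_{\sigma(k)}|\le k$, so this is a hierarchy. By construction,

$$\sum_{i=1}^n w(i)\,d(x,h_{k_i}(x))^p=\min_{c\in A_J}\sum_{j=1}^JW_j\,d(x,c^{(j)})^p. \tag{2}$$

> **Algorithm 1: Online Hierarchical Clustering with Experts**
>
> **Inputs:** $\varepsilon\in(0,1]$, and prior weights $\pi_i>0$ with $\sum_i\pi_i\le1$.
>
> **Initialization:** $\eta=\varepsilon/(2+\varepsilon)$ and $w_1(i)=\pi_i/2$.
>
> **In round $t$:**
>
> 1. Receive $C_t^1,\dots,C_t^n$.
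> 2. Run `Build` with weights $w_t$ and fresh randomness. Output the hierarchy.
> 3. View $x_t$. Put $z_t(i)=d(x_t,h_{t,k_i}(x_t))^p/\rho-d(x_t,C_t^i)^p$.
> 4. Put $w_{t+1}(i)=w_t(i)\,(1+\eta z_t(i))+\dfrac{\pi_i}{(t+1)(t+2)}$.

**Running time analysis.** There are $J\le2+\ln(\Omega_n/\Omega_1)/(p\ln\beta)$ layers. On the success event of Theorem 2 below, this is $O(\log(2t/(\pi_1\delta)))$. A round of the metric variant uses $O(nK+JK^2)$ distance evaluations and arithmetic operations. The Euclidean variant solves one convex quadratic program in at most $K$ variables per node, and needs only the mean and expected squared norm of each $\mu_{j,c}$.

## 4 Performance guarantees

We first bound the loss relative to the experts, and then relative to the optimal clusterings.

### 4.1 Regret bounds

**Theorem 1.** *In either variant, for all center sets, all positive weights and every $x\in\mathcal X$, the output of `Build` satisfies*

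$$\mathbb E\sum_{i=1}^n w(i)\,d(x,h_{k_i}(x))^p\le\rho\sum_{i=1}^n w(i)\,d(x,C^i)^p .$$

In both proofs we first fix $x$ and the layers. Let $y_j$ be a node of $A_j$ nearest to $x$, and put $r_j=d(x,y_j)$.

*Proof for the metric variant.* Consider the leaf $c=y_J$. Put $c^{(J+1)}=y_{J+1}=x$, and let $e_j=d(c^{(j)},c^{(j+1)})$ for $1\le j\le J$. Extend $e$ and $r$ by zero to all integers.

Give sequences the norm $\|v\|_\tau=(\sum_{j\in\mathbb Z}\tau_j|v_j|^p)^{1/p}$. The shift $(v_j)\mapsto(v_{j+1})$ multiplies this norm by $1/\beta$.

The ancestors of $c$ form a shortest path to $c$, and $y_1,\dots,y_J$ is another path to $c$. Hence

$$\|e\|_\tau^p\le\sum_{j=1}^J\tau_j\,d(y_j,y_{j+1})^p\le\sum_{j=1}^J\tau_j(r_j+r_{j+1})^p .$$

Minkowski's inequality gives $\|e\|_\tau\le(1+1/\beta)\|r\|_\tau$.

Let $u_j=\sum_{l\ge j}e_l$ for $j\in\mathbb Z$. The sequence $u$ is the sum of $e$ and all its iterated shifts, so

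$$\|u\|_\tau\le\frac{\|e\|_\tau}{1-1/\beta}\le\frac{\beta+1}{\beta-1}\,\|r\|_\tau .$$

The triangle inequality gives $d(x,c^{(j)})\le u_j$. Also $u$ is nonincreasing and $u_{J+1}=0$. Summing by parts and using Lemma 1, we bound (2) by

$$\sum_{j=1}^JW_ju_j^p=\sum_{j=1}^JV_j(u_j^p-u_{j+1}^p)\le\sum_{j\in\mathbb Z}\tau_{j+1}(u_j^p-u_{j+1}^p)=(\beta^p-1)\|u\|_\tau^p .$$

Finally, Lemma 1 gives $\mathbb E\|r\|_\tau^p\le\sum_iw(i)d(x,C^i)^p/(p\ln\beta)$. The product of the three constants is $\rho_p$. □

The Euclidean variant uses the fact that a mixture chosen for $c$ is almost optimal for points near $c$.

**Lemma 2.** *Suppose that $\nu$ minimizes $\Psi(c,\cdot)$ over a convex set of distributions. For every $\mu$ in that set and every $x$,*

$$\Psi(x,\nu)\le\Psi(x,\mu)+\frac{(1+\kappa)^2}{\kappa}\|x-c\|^2 .$$

*Proof.* Expanding the squares,

$$\Psi(x,\mu)=(1+\kappa)\|x\|^2-2(1+\kappa)\langle x,\bar\mu\rangle+\mathbb E_\mu\|Z\|^2+\kappa\|\bar\mu\|^2. \tag{3}$$

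Let $v=\bar\mu-\bar\nu$. Along the segment from $\nu$ to $\mu$, the function $\Psi(c,\cdot)$ is a quadratic with leading coefficient $\kappa\|v\|^2$ and nonnegative initial slope. Thus $\Psi(c,\mu)-\Psi(c,\nu)\ge\kappa\|v\|^2$. By (3),

$$\begin{aligned}\Psi(x,\nu)-\Psi(x,\mu)&=\Psi(c,\nu)-\Psi(c,\mu)+2(1+\kappa)\langle x-c,v\rangle\\&\le-\kappa\|v\|^2+2(1+\kappa)\|x-c\|\,\|v\| .\end{aligned}$$

Maximize over $\|v\|$. □

*Proof of Theorem 1 for the Euclidean variant.* Parents are drawn independently, so induction on $j$ shows that for each fixed $c\in A_j$,

$$\mathbb E_{\text{parents}}\sum_{l\le j}W_l\|x-c^{(l)}\|^2=V_j\,\mathbb E_{Z\sim\mu_{j,c}}\|x-Z\|^2 .$$

Put $B_j=V_j\Psi(x,\mu_{j,y_j})$ and $B_0=0$. Taking the leaf $y_J$ shows that the expectation of (2), given the layers, is at most $B_J$.

For $j\ge2$, use convexity of $\Psi$, and then Lemma 2 with $c=y_j$ and $\mu=\mu_{j-1,y_{j-1}}$:

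$$\begin{aligned}B_j&\le V_{j-1}\Psi(x,\nu_{j,y_j})+(1+\kappa)W_jr_j^2\\&\le B_{j-1}+\Big[\frac{(1+\kappa)^2}{\kappa}V_{j-1}+(1+\kappa)W_j\Big]r_j^2 .\end{aligned}$$

The final bound also holds for $j=1$. The bracket equals $(1+\kappa)(V_j+V_{j-1}/\kappa)$. By Lemma 1, it is at most

$$(1+1/\beta)(\beta^2+\beta)\,\tau_j=(\beta+1)^2\tau_j .$$

Therefore $B_J\le(\beta+1)^2\sum_j\tau_jr_j^2$. Averaging over the layers with Lemma 1 gives the factor $\rho_E$. □

The quadratic programs need not be solved exactly. In a domain of diameter one, a solution with additive error $\xi\le1$ has its mean within $\sqrt{\xi/\kappa}$ of the exact mean. By (3), Lemma 2 then gains an additive $O(\sqrt\xi)$. Since $\sum_jV_{j-1}=O(\Omega_n)$, the effect is that of adding $O(\sqrt\xi)$ to each expert's loss. The time to reach this accuracy is polynomial in $\log(1/\xi)$.

**Theorem 2.** *Let $\mathcal X$ have diameter at most one, and let $\delta\in(0,1)$. With probability at least $1-\delta$, either variant of Algorithm 1 satisfies, for all experts $i$ and all windows $[s,t]$ simultaneously,*

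$$L_{[s,t]}(\mathtt{alg},k_i)\le(1+\varepsilon)\,\rho\,L_{[s,t]}(i)+\frac{5\rho}{\varepsilon}\ln\frac{s(s+1)}{\pi_i\,\delta}.$$

*Proof.* We have $|z_t(i)|\le1$ and $\eta\le1/3$, so the weights remain positive. Condition on the past, on $x_t$ and on the current center sets. Theorem 1 gives $\mathbb E\sum_iw_t(i)z_t(i)\le0$. Consequently

$$M_t=\sum_iw_t(i)+\frac1{t+1}$$

is a nonnegative supermartingale with $M_1\le1$. By Ville's maximal inequality, with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t$. On this event,

$$\frac{\pi_i}{s(s+1)}\prod_{u=s}^t(1+\eta z_u(i))\le w_{t+1}(i)\le\frac1\delta .$$

Now take logarithms, and use $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. Each $z_u(i)$ is a difference of two numbers in $[0,1]$, so its square is at most their sum. This gives

$$\frac{\eta(1-\eta)}{\rho}L_{[s,t]}(\mathtt{alg},k_i)-\eta(1+\eta)L_{[s,t]}(i)\le\ln\frac{s(s+1)}{\pi_i\delta}.$$

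The claim follows from $(1+\eta)/(1-\eta)=1+\varepsilon$ and $\eta(1-\eta)\ge2\varepsilon/9$. □

Summing over consecutive windows gives a tracking bound. Each level competes with its own best sequence of experts of that budget, and different levels may switch at different times.

### 4.2 Approximation guarantees

By Theorem 2, any approximation guarantees of the experts pass to the hierarchy at a further factor $(1+\varepsilon)\rho$. Taking all center sets as experts gives a bound in Dasgupta's framework for every $k$ at once. The running time for this choice is exponential in $K$.

**Corollary 1.** *Let $\mathcal X$ have $N$ points and diameter at most one, and fix $K$ and $\varepsilon\in(0,1]$. There is an online algorithm that, with probability at least $1-\delta$, satisfies for all $k\le K$ and all windows*

$$L_{[s,t]}(\mathtt{alg},k)\le(1+\varepsilon)\rho_p\,OPT_k(x_s,\dots,x_t)+\frac{5\rho_p}{\varepsilon}\Big(k\ln N+\ln\frac{k(k+1)s(s+1)}{\delta}\Big).$$

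*For $k$-means on a ball of diameter one in $\mathbb R^D$, and $t\le T$, the same holds with $\rho_E$ in place of $\rho_p$, with $N=(T+1)^D$, and with $OPT_k+2$ in place of $OPT_k$.*

*Proof.* Make each $k$-tuple of points an expert with prior weight $1/(k(k+1)N^k)$. In the ball, take the tuples from a $1/T$-net of size at most $(T+1)^D$. Moving centers to the net changes each loss by at most $2/T$. □

Theorem 1 also gives a batch guarantee with no additive term.

**Theorem 3.** *In the setting of either variant, let $S$ be a finite data set, and let $C^1,\dots,C^K$ be nonempty center sets with $|C^k|\le k$. There is a distribution over hierarchies with*

$$\mathbb E\,\mathrm{cost}_k\le\rho\,\Phi_S(C^k)\qquad\text{for all }k\le K .$$

*For fixed $p$, a distribution over hierarchies of $S$ with factor $\rho+\varepsilon$ can be computed in expected time polynomial in the input size and $1/\varepsilon$.*

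*Proof.* Only finitely many cost vectors arise from hierarchies with centers in $\bigcup_kC^k$. Sum Theorem 1 over $x\in S$. For every positive weight vector $w$, one of these hierarchies satisfies

$$\sum_kw(k)\big(\mathrm{cost}_k-\rho\,\Phi_S(C^k)\big)\le0 .$$

By continuity this also holds for nonnegative $w$. The minimax theorem gives the distribution.

For the computation we may assume that every $\Phi_S(C^k)$ is positive. Indeed, if one vanishes, then $S$ has at most $k$ distinct points, and from level $k$ on we separate them all.

Put $f_k=\mathrm{cost}_k/\Phi_S(C^k)$, and let $\varepsilon\le1$. Given a probability vector $q$, run `Build` with $w(k)=(q_k+\varepsilon/K)/\Phi_S(C^k)$ until

$$\sum_k(q_k+\varepsilon/K)f_k\le(1+\varepsilon)^2\rho .$$

By Markov's inequality, this takes $O(1/\varepsilon)$ trials in expectation. The accepted hierarchy has $\sum_kq_kf_k\le(1+\varepsilon)^2\rho$, and every $f_k$ is at most $B=4\rho K/\varepsilon$.

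Choose successive vectors $q$ by Hedge [20], with gains $f_k\in[0,B]$. Its regret after $R$ rounds is $O(B\sqrt{R\ln K})$. After $R=O(B^2\varepsilon^{-2}\ln(2K))$ rounds, the uniform mixture of the accepted hierarchies has $\mathbb Ef_k\le(1+\varepsilon)^2\rho+\varepsilon$ for all $k$. Rescale $\varepsilon$. □

Metric $k$-median has a polynomial-time $(2+\varepsilon)$-approximation [13], and Euclidean $k$-means has a polynomial-time $(3+\ln2+\varepsilon)$-approximation [2]. Theorem 3 turns these into randomized hierarchies with factors $7.19$ and $24$, respectively, in expectation at each level.

## 5 Lower bounds

**Theorem 4.** *Let $p\ge1$, $a\ge1$ and $0<\rho'<\rho_p$. There are a finite metric space, a data set $S$ in it, and center sets $C^1,\dots,C^m$ of sizes $k_1,\dots,k_m$, with the following properties. Both hold even if level $k$ may have $ak$ cells.*

1. *Every distribution over hierarchies has $\mathbb E\,\mathrm{cost}_{k_j}\ge\rho'\,\Phi_S(C^j)>0$ for some $j$.*
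2. *Let the stream be i.i.d. uniform on $S$, and let expert $j$ always output $C^j$. Each expert has a constant positive loss per round. For every online algorithm and every $T$, some $j$ has $\mathbb E\,L_{[1,T]}(\mathtt{alg},k_j)\ge\rho'\,L_{[1,T]}(j)$.*

*For $0<\rho'<\rho_1$, the same holds for Euclidean $k$-means on a finite set $S\subset\mathbb R^D$, for some $D$, with the hierarchy's centers allowed anywhere in $\mathbb R^D$.*

In this section the sets $C^j$ are indexed by decreasing size. It suffices to construct them, together with weights $w_j>0$, so that two conditions hold. First, $\ell_j=d(x,C^j)^p$ is positive and the same for all $x\in S$, with $\sum_jw_j\ell_j=1$. Second, every hierarchy with at most $ak$ cells at level $k$ satisfies

$$\sum_{j=1}^m w_j\,\mathbb E_{x\in S}\,d(x,h_{k_j}(x))^p\ge\rho' . \tag{4}$$

Part 1 then follows by averaging (4) over the hierarchy. Part 2 follows in the same way, because $x_t$ is independent of the hierarchy of round $t$.

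Both constructions reduce (4) to the following inequality.

**Lemma 3.** *For every $\rho''<\rho_p$ there are numbers $1\le r_1<\dots<r_m$ and $w_j>0$, with $\sum_jw_jr_j^p=1$, such that all integer sequences $0=g_0<g_1<\dots<g_s=m$ satisfy*

$$\sum_{i=1}^s\ \sum_{g_{i-1}<j\le g_i}w_j\Big(r_{g_i}+2\sum_{1\le h<i}r_{g_h}\Big)^p\ge\rho'' . \tag{5}$$

*Proof.* Fix $\gamma>0$. Put $r_j=e^{j\gamma}$ for $j\in\mathbb Z$, and $w_j=r_{j-1}^{-p}-r_j^{-p}$ for $1\le j\le m$. We normalize the weights at the end. For now $\sum_jw_j<1$ and $\sum_jw_jr_j^p=m(e^{p\gamma}-1)$.

Extend $g$ to all integers by $g_{i+s}=g_i+m$. Put $y_i=r_{g_i}$ and $Y_i=y_i+2\sum_{h<i}y_h$, where $h$ now ranges over all smaller integers. For $1\le i\le s$, the number $Y_i$ exceeds the parenthesis in (5) by at most $c_\gamma=2/(1-e^{-\gamma})$.

Replace the parenthesis in (5) by $Y_i$, and call the resulting sum $Q$. The ratio $Y_i/y_i$ has period $s$, so

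$$Q=\sum_{i=1}^s(y_{i-1}^{-p}-y_i^{-p})\,Y_i^p=\sum_{i=1}^s\frac{Y_i^p-Y_{i-1}^p}{y_{i-1}^p}.$$

Since $Y_1-Y_0=y_1+y_0$, the first term of the last sum is

$$F=p\,y_0^{-p}\,(y_0+y_1)\int_0^1\big((1-\theta)Y_0+\theta Y_1\big)^{p-1}d\theta .$$

Regard $F$ as a function of the sequence $(\ln y_h)_h$. Sums, products, nonnegative powers and integrals preserve log-convexity. Thus $F$ is log-convex, and in particular convex.

The $s$ terms of $Q$ are the values of $F$ at $s$ consecutive shifts of $(\ln y_h)_h$. The average of these shifts is an arithmetic progression with difference $m\gamma/s$. Write $\beta_0=e^{m\gamma/s}$. A geometric sequence with ratio $\beta_0$ has $Y_i/y_i=(\beta_0+1)/(\beta_0-1)$, so Jensen's inequality gives

$$Q\ge s\,(\beta_0^p-1)\Big(\frac{\beta_0+1}{\beta_0-1}\Big)^p\ge s\,\rho_p\,p\ln\beta_0=\rho_p\,p\,m\gamma .$$

By Minkowski's inequality, for large $m$ the left side of (5) is at least $\big((\rho_p\,p\,m\gamma)^{1/p}-c_\gamma\big)^p$. Divide the weights by $m(e^{p\gamma}-1)$. The resulting bound does not depend on $g$, and it tends to $\rho_p\,p\gamma/(e^{p\gamma}-1)$ as $m\to\infty$. Choose $\gamma$ small and then $m$ large. □

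### 5.1 General metrics

*Proof of Theorem 4 for general metrics.* Take $r_j,w_j$ from Lemma 3 with $\rho'<\rho''<\rho_p$. Choose $\zeta\in(0,1)$ with $(1-(m+m^3)\zeta)\rho''\ge\rho'$. Choose increasing integers

$$n_j\ge a\,\zeta^{-(m+1)}\prod_{l<j}n_l .$$

Let $S=[n_1]\times\dots\times[n_m]$. Let $C^j$ consist of the vectors obtained from points of $S$ by replacing coordinate $j$ with a new symbol $*$. Then $k_j=|S|/n_j$.

The space is $S\cup\bigcup_jC^j$, and distance is a sum over coordinates. Coordinate $l$ contributes $0$ if the two entries agree, $r_l$ if exactly one is $*$, and $2r_l$ otherwise. This is a sum of star metrics, and $d(x,C^j)=r_j$ for all $x\in S$.

Fix a hierarchy. We refer to level $k_j$ as stage $j$, and let $S_j(x)$ be the set of points of $S$ in the stage-$j$ cell of $x$. Then $S_1(x)\subseteq\dots\subseteq S_m(x)$. Call coordinate $l$ *rare for $x$ at stage $j$* if less than a $\zeta$ fraction of $S_j(x)$ agrees with $x$ in that coordinate. We exclude two kinds of event for a uniform $x\in S$.

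*(i) For a given $j$, no coordinate $l\ge j$ is rare at stage $j$.* Within a cell, each coordinate has at most $1/\zeta$ values that are not rare. So each cell contains at most $\zeta^{-m}\prod_{l<j}n_l$ such points. There are at most $a|S|/n_j$ cells, and the event has probability at most $\zeta$.

*(ii) For given $l$ and $j\le j'$, coordinate $l$ is rare at stage $j$, yet $h_{k_{j'}}(x)$ agrees with $x$ there.* By nesting, $h_{k_{j'}}$ is constant on each stage-$j$ cell. The points of that cell in the event therefore share a single rare value. The probability is again at most $\zeta$.

With probability at least $1-(m+m^3)\zeta$, none of these events occurs. For such an $x$, put $g_0=0$. While $g_{i-1}<m$, let $g_i>g_{i-1}$ be a coordinate that is rare at stage $g_{i-1}+1$. One exists because (i) is excluded.

Suppose that $g_{i-1}<j\le g_i$. Because (ii) is excluded, $h_{k_j}(x)$ differs from $x$ in all the coordinates $g_1,\dots,g_i$. It contains at most one $*$, so

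$$d(x,h_{k_j}(x))\ge r_{g_i}+2\sum_{1\le h<i}r_{g_h}.$$

By Lemma 3, the weighted loss of $x$ is at least $\rho''$. This proves (4). □

The optimal costs are no larger than those of the sets $C^j$. Together with Theorem 3, applied with $K=|S|$, this settles the batch problem.

**Corollary 2.** *For every $p\ge1$, the randomized price of hierarchy over general metric spaces is exactly $\rho_p$.*

### 5.2 Euclidean space

The preceding proof used the absence of centers with two stars. Euclidean space contains every centroid, so it needs a different instance. We use the cube embedding of the mod-2 homology cover of a graph of large girth, a device also used in [4].

*Proof of Theorem 4 for Euclidean $k$-means.* Take $r_j,w_j$ from Lemma 3 with $p=1$ and $\rho'<\rho''<\rho_1$. The $r_j$ will be squared lengths. Choose $\zeta\in(0,1/4)$ with

$$(1-\zeta)^2(1-(2m+1)\zeta)\rho''\ge\rho' .$$

Put $\Delta=\lceil16/(\zeta\min_jw_j)\rceil$. Set $\zeta_m=\zeta$, and $\zeta_j=\zeta\,\zeta_{j+1}/(2\Delta)$ for $j<m$. Starting from $n_0=m$, choose integers

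$$n_j\ge a\,2^{\Delta/\zeta_j}(n_{j-1}+1)^\Delta/\zeta .$$

**The graph.** We need a finite bipartite graph of girth greater than $2\Delta$, on vertices called sites and hubs. Each site has one neighboring hub of each type $j\in[m]$, and hubs of type $j$ have degree $n_j$.

A free product of finite groups is residually finite [25]: any finitely many nonidentity elements remain nonidentity in some finite quotient. Take a finite quotient of $\mathbb Z_{n_1}*\dots*\mathbb Z_{n_m}$ in which no nonempty reduced word of at most $\Delta$ syllables becomes the identity. Let the sites be its elements and the type-$j$ hubs be the left cosets of $\mathbb Z_{n_j}$, joined by membership. A cycle with $2l$ edges would give a reduced word of $l$ syllables equal to the identity, so the girth exceeds $2\Delta$.

An edge at a type-$j$ hub has type $j$ and length $r_j$.

**The data.** Fix a site $v_0$. Consider all edge sets $x$ whose set of odd-degree vertices is $\{v_0\}\triangle\{v\}$ for some vertex $v$. This vertex is determined by $x$, and we denote it $v(x)$.

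Embed $x$ with one coordinate per edge. The coordinate equals $\sqrt{r_j}$ if the edge belongs to $x$ and has type $j$, and zero if it does not belong to $x$. Then $\|x-y\|^2$ is the total length of $x\triangle y$. If $x\triangle y$ has at most $\Delta$ edges, it is acyclic, and is therefore a path from $v(x)$ to $v(y)$, possibly empty.

Let $S$ consist of the $x$ for which $v(x)$ is a site. Let $C^j$ consist of those for which it is a hub of type $j$. Toggling the type-$j$ edge at $v(x)$ is an $n_j$-to-one map from $S$ onto $C^j$, so $k_j=|S|/n_j$. The squared distance from $x\in S$ to $C^j$ is exactly $r_j$, since every difference $x\triangle c$ with $c\in C^j$ contains an edge of type $j$.

**Bounding the cells.** Fix a hierarchy. We may assume that the left side of (4) is at most $4$, since $\rho'<4$. Discard the points whose weighted loss exceeds $4/\zeta$. They form at most a $\zeta$ fraction of $S$.

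Let $S_j(x)$ be the set of remaining points in the stage-$j$ cell of $x$. Any two of them have squared distance at most $\Delta$, and so differ in at most $\Delta$ edges.

Let $R_j(x)$ be the set of edges on which less than a $\zeta_j$ fraction of $S_j(x)$ agrees with $x$. By the girth condition, the paths $x\triangle y$, for $y\in S_j(x)$, form a tree rooted at $v(x)$. The set $R_j(x)$ consists of the edges used by more than a $1-\zeta_j>1/2$ fraction of these paths. It is therefore itself a path starting at $v(x)$.

The squared distance from $x$ to the centroid of $S_j(x)$ is at least $(1-\zeta)^2$ times the length of $R_j(x)$. Centroids minimize squared error, so

$$\mathrm{cost}_{k_j}\ge(1-\zeta)^2\sum_{x\text{ remaining}}\operatorname{length}(R_j(x)). \tag{6}$$

We again exclude two kinds of event.

*(i) For a given $j$, the path $R_j(x)$ has no edge of type at least $j$.* Fix a stage-$j$ cell. Call an edge balanced if both of its values have frequency at least $\zeta_j$ there. Two independent points of the cell differ on a balanced edge with probability at least $\zeta_j$. Hence there are at most $\Delta/\zeta_j$ balanced edges.

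The set $\hat x=x\triangle R_j(x)$ takes the majority value on every other edge, so it has at most $2^{\Delta/\zeta_j}$ possibilities. We recover $x$ from $\hat x$ and a path of at most $\Delta$ edges starting at $v(\hat x)$. At most $(n_{j-1}+1)^\Delta$ such paths use only types below $j$. There are at most $a|S|/n_j$ cells, so the event covers at most a $\zeta$ fraction of $S$.

*(ii) For a given $j<m$, we have $R_j(x)\not\subseteq R_{j+1}(x)$.* Fix a stage-$j$ cell and the stage-$(j+1)$ cell containing it. An offending edge has a value with frequency below $\zeta_j$ in the first cell and at least $\zeta_{j+1}$ in the second. Independent points of the two cells differ on it with probability at least $\zeta_{j+1}/2$.

There are therefore at most $2\Delta/\zeta_{j+1}$ offending edges. Each affects less than a $\zeta_j$ fraction of the first cell. The event covers at most a $\zeta$ fraction of $S$.

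**Conclusion.** For at least a $1-(2m+1)\zeta$ fraction of $S$, each $R_j(x)$ is an initial segment of $R_m(x)$ and contains an edge of type at least $j$. Fix such an $x$. Let $g_1<\dots<g_s=m$ be the successive record types along $R_m(x)$, and put $g_0=0$.

The path starts at a site, and it enters and leaves each interior hub by edges of the same type. If $g_{i-1}<j\le g_i$, then $R_j(x)$ reaches the record hub of type $g_i$, after passing through all earlier record hubs. Thus

$$\operatorname{length}(R_j(x))\ge r_{g_i}+2\sum_{1\le h<i}r_{g_h}.$$

Lemma 3 and (6) now give (4). □

## 6 Conclusions and future work

In bounded metric spaces, clustering experts of all resolutions can be merged online into one hierarchy at any factor above $\rho_p$. Over general metrics, a batch algorithm that knows the data cannot guarantee a smaller factor. Committing before each point therefore costs only an arbitrarily small increase in the worst-case factor and a logarithmic additive term.

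Three questions remain. For Euclidean $k$-means we have not determined the exact constant, which lies between $\rho_1$ and $\rho_E$. Theorem 4 also bounds the deterministic price of hierarchy from below, but our upper bounds use randomization, and we do not know whether the two prices coincide. Finally, our hard instances have very many centers and, in the Euclidean case, very high dimension. Better factors may be possible when either is small.
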